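\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{Cycle-Proof Scores:\\ Weighting the Record under Censored Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller's credibility score is a weighted average of its honest disclosures
and detected lies. Arcaklioglu and Eksin showed that, in the limit of slow
exponential weights, building the score and then spending it earns no more in
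the long run than holding it at one level. We determine which weights have this
property. We require it uniformly over markets in which the revenue from each
report and the shadow price of credibility are nondecreasing in the score; a
disclosed lemon may earn revenue. Along any sequence of nonnegative weights,
the gain from cycling vanishes if and only if the weights approach, uniformly
in frequency, compound geometric laws with vanishing parameter. These laws
describe exponential smoothing with arbitrary lags inside its feedback loop. No
monotonicity, moment or scaling assumption is placed on the weights. Among
rules with finite mean lag and vanishing gain, exponential weights are
asymptotically the unique minimizer of noise times lag. Linearly decaying
weights have a smaller product, but when they adjust slowly they make cycles
pay in the original market whenever its best level is interior.
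\end{abstract}

\section{Introduction}

A feedback system compresses a seller's past into one number, so it must decide
how much an old review counts against a new one. Part of this choice is
statistical: a long memory gives a stable score and a short memory gives a
current one. The choice also shapes behavior. A seller who knows the formula
may be honest until the score is high, cheat until it is low, and start again.
Buyers then meet the most lies when they are most trusting.

Consider the marketplace of Arcaklioglu and Eksin \cite{AE}. A seller who holds
a lemon can disclose it or pass it off as a good unit. Disclosures are always
recorded, and lies only when they are detected. The score is an exponentially
weighted average of the record, and demand increases with it. A central result
of \cite{AE} is that cycles are worthless when the score moves slowly. The
explanation given there is that revenue is affine in the lying rate and that
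changing behavior is free. Both features survive if the platform lets the
weights decay linearly, smooths the score twice, or publishes it with a delay.
We show that each of these changes makes cycles pay. The conclusion therefore
depends on the averaging formula, and we ask which formulas support it.

The answer has a simple description. Let the platform apply the exponential
update and store the result. Let the score that it displays, and uses in the
next update, be any fixed average of the stored results. We call this
\emph{lagged smoothing}. Under such a rule the gain from cycling is at most
proportional to the adjustment speed, whatever the lags. Our main result is the
converse: any weights that keep the gain small in all markets satisfying
Assumption~\ref{as:market} must be close to a slow rule of this form.

\subsection{Related Work}

\paragraph{Reputation and rating design.}
The closest work is \cite{AE}, from which we take the model, the stationary
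benchmark and the shadow-price identity behind Lemma~\ref{lem:account}. It
treats exponential weights only. Aperjis and Johari \cite{AJ1,AJ2} study
windows and more general weights, and ask when full honesty is optimal. We also
allow the best stationary behavior to include lying. H\"orner and Lambert
\cite{HL} design linear ratings that maximize effort in a Gaussian model.
Cycles arise in equilibrium under limited records in \cite{LS,Pei}. These
papers do not characterize the weights that exclude cycles.

\paragraph{Exploiting learners.}
Our cycle gain resembles the deception bonus of \cite{ABCD}, which gives
algorithms and hardness results for play against count-based learners. In
\cite{MMSS}, immunity to exploitation across games is characterized through
swap regret. Here the object of design is a linear score, and the buyers'
response to it ranges over a class of monotone curves.

\paragraph{Methods.}
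The problem reduces to an inequality between a linear filter and all monotone
nonlinearities. Exact inequalities of this kind are classical. They are
described by doubly hyperdominant matrices and Zames--Falb multipliers
\cite{WB,ZF,SSCK}, and the convexity argument in Theorem~\ref{thm:upper} comes
from that literature. Related kernels appear as completely positive kernels
\cite{CN}, geometrically infinitely divisible laws \cite{KMM}, and potential
kernels in Hunt's theory \cite{Hunt}. From the last we borrow the idea of
continuing a resolvent in steps. The exact theory does not give our converse.
Our inequality holds only up to an additive error and on bounded signals, and
the weights need not have a bounded inverse or a scaling limit. The new
ingredient is the stability argument of Section~\ref{sec:converse}. It uses
Hahn--Banach separation as in dense model theorems \cite{Gowers}, and random
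sampling of frequencies as in \cite{CLS}. Section~\ref{sec:pay} applies the
frequency test of periodic control \cite{BFG}.

\subsection{Contributions}

\begin{itemize}
\item \emph{A bound at every speed.} Under lagged smoothing, the relative gain
from cycling is at most linear in the speed, uniformly over the lags and over
the markets of Assumption~\ref{as:market} (Theorem~\ref{thm:upper}). A similar
bound holds for log-convex weights (Corollary~\ref{cor:logconvex}).

\item \emph{The converse.} Along an arbitrary sequence of weights, the largest
gain over these markets vanishes only if the weights approach lagged smoothing
rules of vanishing speed (Theorem~\ref{thm:main}). For a fixed density run ever
more slowly, the condition is geometric infinite divisibility
(Corollary~\ref{cor:fluid}).

\item \emph{Cycles in the original market.} With the demand curve of \cite{AE}
and an interior optimum, we give a frequency condition under which cycles beat
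every single level in the slow limit (Proposition~\ref{prop:pay}).

\item \emph{Optimality of exponential weights.} If the gain vanishes in one
specific market of \cite{AE}, then noise times mean lag is asymptotically at
least $1/2$, with equality only for asymptotically exponential weights
(Theorem~\ref{thm:design}). Without this incentive constraint, $4/9$ is
attainable.
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:analysis} proves
the characterization. Section~\ref{sec:original} returns to the markets of
\cite{AE}, and Section~\ref{sec:conclusion} lists what remains open.

\section{General Model}\label{sec:model}

\subsection{Record and Score}

In each period $t\ge0$ the product is of high quality with probability
$p\in(0,1)$, independently of the past, and is then reported as high. A lemon
is reported as high with probability $u_t$. A \emph{policy} chooses this lying
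rate as any function of the history. Each lie is detected independently with
probability $\gamma\in(0,1]$. We fix $p$ and $\gamma$ and write
\[
b:=1-p\gamma,\qquad c:=\gamma(1-p),\qquad
A(r):=1-br,\qquad D(r):=1-(1-\gamma)r .
\]

A disclosed lemon appends a $1$ to the record and a detected lie appends a $0$.
Other periods append nothing. Let $x_0,x_1,\dots$ be the entries and let $N_t$
be the number made before period $t$. The initial record $(x_n)_{n<0}$ is a
fixed sequence in $[0,1]$.

Let $\mathcal P$ be the set of probability vectors on $\{1,2,\dots\}$. Under
\emph{weights} $k\in\mathcal P$ the score is
\[
r_t:=z_{N_t},\qquad z_n:=(k*x)_n=\sum_{j\ge1}k_jx_{n-j}.
\]
The score of \cite{AE} is the case $k_j=\rho(1-\rho)^{j-1}$.

\subsection{Markets and Objective}

At score $r$ the seller earns $v(r)$ after a low report and $v(r)+q(r)$ after a
high report. Its expected revenue at lying rate $u$ is
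\[
R(r,u):=v(r)+\bigl(p+(1-p)u\bigr)q(r).
\]
The rate $\bar u(r):=(1-r)/D(r)$ produces entries with mean $r$. As in
\cite{AE}, define the \emph{shadow price} of credibility and the
\emph{stationary value} of level $r$ by
\[
\phi(r):=\frac{q(r)}{D(r)},\qquad
\bar R(r):=R\bigl(r,\bar u(r)\bigr)=v(r)+A(r)\phi(r),
\]
and let $R^*:=\sup_r\bar R(r)$.

\begin{assumption}[Monotone markets]\label{as:market}
The functions $v,q:[0,1]\to[0,\infty)$ are not both identically zero, and $v$,
$v+q$ and $\phi$ are nondecreasing.
\end{assumption}

A \emph{market} is a pair satisfying this assumption. Every nonzero pair of
nonnegative nondecreasing functions is one. A market is \emph{basic} if $v=0$.
The analysis in \cite{AE} concerns basic markets, and mentions revenue from
disclosed lemons as a variant.

The seller's value and the \emph{cycle gain} of the weights are
\[
\mathcal J(k):=\sup_{\text{policies}}\liminf_{T\to\infty}
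\frac1T\,\E\sum_{t<T}R(r_t,u_t),
\qquad
\Delta(k):=\sup_{\text{markets}}\frac{\mathcal J(k)}{R^*}-1 .
\]
We will see that $\Delta(k)>0$ for every $k$. We therefore call a
\emph{sequence} of weights \emph{cycle-proof} if $\Delta$ tends to zero along
it.

A second measure uses basic markets only. Bands collapse in
\cite[Theorem~4]{AE} because a cycle earns the average of $\bar R$ over the
levels it visits. The \emph{timing gain} is the largest excess over that
average:
\[
\Theta(k):=\sup\ \limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}
\bigl[R(r_t,u_t)-\bar R(r_t)\bigr].
\]
This supremum runs over all policies and all basic markets with
$1$-Lipschitz demand $q:[0,1]\to[0,1]$.

\subsection{Lagged Smoothing Rules}

Given a speed $\rho\in(0,1]$ and a lag distribution $\nu\in\mathcal P$, lagged
smoothing is the recursion
\begin{equation}\label{eq:lagged}
f_n=(1-\rho)z_n+\rho x_n,\qquad z_n=\sum_{j\ge1}\nu_jf_{n-j}.
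\end{equation}
Its weights are the compound geometric law
\begin{equation}\label{eq:G}
G(\rho,\nu):=\sum_{l\ge1}\rho(1-\rho)^{l-1}\nu^{*l},
\qquad
\hat G=\frac{\rho\hat\nu}{1-(1-\rho)\hat\nu},
\end{equation}
where $\hat a(\omega):=\sum_ja_je^{-ij\omega}$. Let $\mathcal G_\rho$ be the
set of these laws at speed $\rho$, and note that $\mathcal G_1=\mathcal P$. If
$e_j$ denotes the unit mass at $j$, exponential weights are $G(\rho,e_1)$.

We measure distances in the norm $\|a\|_*:=\sup_\omega|\hat a(\omega)|$. By
Parseval's identity, two rules that are close in this norm display nearly the
same scores, in mean square, on every periodic record. The distance of $k$ from
slow lagged smoothing is
\[
\delta(k):=\inf_{0<\rho\le1}\bigl[\rho+\dist(k,\mathcal G_\rho)\bigr].
\]

\section{Analysis Under General Weights}\label{sec:analysis}

We first replace both gains by a quantity that does not involve $p$, $\gamma$
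or a policy. A \emph{schedule} is a periodic sequence $y:\mathbb Z\to[0,1]$,
and $\av{\cdot}$ denotes the mean over a period. Define
\[
B_\psi(k,y):=\av{(k*y-y)\,\psi(k*y)},\qquad
\Gamma(k):=\sup_{y,\psi}B_\psi(k,y),
\]
where the supremum is over schedules and nondecreasing $1$-Lipschitz functions
$\psi$ on $[0,1]$. Constant schedules give $B_\psi=0$. Since $\av{k*y}=\av y$,
we may take $\psi(0)=0$. Then $r\mapsto(r-x)\psi(r)$ is $2$-Lipschitz on
$[0,1]$ for each $x\in[0,1]$.

\subsection{Accounting and Cyclic Policies}

\begin{lemma}[Accounting bound]\label{lem:account}
Let $v$ and $q$ be Lipschitz. Every policy satisfies
\[
\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}\bigl[R(r_t,u_t)-\bar R(r_t)\bigr]
\le\sup_yB_\phi(k,y).
\]
\end{lemma}

\begin{proof}
Let $Y_t:=(r_t-x)\phi(r_t)$ if an entry $x$ is made in period $t$, and $Y_t:=0$
otherwise. Given the history, the entry is $1$ with probability $(1-p)(1-u_t)$
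and $0$ with probability $(1-p)\gamma u_t$. The conditional mean of $Y_t$ is
thus
\[
(1-p)\phi(r_t)\bigl[u_tD(r_t)-(1-r_t)\bigr]=R(r_t,u_t)-\bar R(r_t).
\]
Also $\sum_{t<T}Y_t=\sum_{n<N}(z_n-x_n)\phi(z_n)$ with $N=N_T\le T$. If
$N\ge1$, let $y$ be the periodic extension of $x_0,\dots,x_{N-1}$. Then
$|z_n-(k*y)_n|\le\sum_{j>n}k_j$ for $0\le n<N$. Hence, on every path,
\[
\sum_{t<T}Y_t\le T\sup_yB_\phi(k,y)+C\sum_{n=0}^{T-1}\sum_{j>n}k_j,
\]
where $C$ depends only on $\phi$. The last term is $o(T)$.
\end{proof}

For lower bounds we use the \emph{cyclic policy} $\sigma_y$ of a schedule $y$,
which lies at rate $u_t=\bar u(y_{N_t})$. Let $(X_n)_{n\in\mathbb Z}$ be
independent Bernoulli variables with means $y_n$, and let $Z:=k*X$. Since
$\operatorname{Var}Z_n\le\|k\|_2^2/4$,
\begin{equation}\label{eq:noise}
\E\bigl|Z_n-(k*y)_n\bigr|\le\|k\|_2/2 .
\end{equation}

\begin{lemma}[Payoff of a cyclic policy]\label{lem:cyclic}
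Let $v$ and $q$ be continuous. Under $\sigma_y$, the expected time averages of
$\bar R(r_t)$ and of $R(r_t,u_t)-\bar R(r_t)$ converge, respectively, to
\[
\frac{\av{D(y)\,\E\bar R(Z)}}{\av{D(y)}}
\qquad\text{and}\qquad
\frac{c\,\av{\E[(Z-y)\phi(Z)]}}{\av{D(y)}} .
\]
\end{lemma}

\begin{proof}
While $N_t=n$, a period produces a $1$ with probability $cy_n/D(y_n)$ and a $0$
with probability $c(1-y_n)/D(y_n)$. We may therefore take $x_n=X_n$ for
$n\ge0$. The numbers $W_n$ of periods with $N_t=n$ are geometric with means
$D(y_n)/c$, and are independent of each other and of $X$.

The blocks of $(X_n,W_n)$ over successive periods of $y$ are i.i.d. For
continuous $g$, the ergodic theorem gives
\[
\frac1N\sum_{n=0}^{N-1}W_n\,g(Z_n,y_n)\longrightarrow
\frac1c\av{D(y)\,\E g(Z,y)}\qquad\text{almost surely.}
\]
The same holds with $z_n$ for $Z_n$, since $|z_n-Z_n|\le\sum_{j>n}k_j\to0$.
Dividing by the case $g=1$, and using $W_n/n\to0$, gives the time average of
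$g(r_t,y_{N_t})$. Bounded convergence passes to expectations. It remains to use
the identity $D(y)\bigl[R(r,\bar u(y))-\bar R(r)\bigr]=c(r-y)\phi(r)$, which
follows from $\bar u(y)-\bar u(r)=\gamma(r-y)/\bigl(D(y)D(r)\bigr)$.
\end{proof}

\begin{proposition}[Reduction to the record]\label{prop:reduce}
\leavevmode
\begin{enumerate}
\item[(i)] For every $k\in\mathcal P$, $\Delta(k)\le\Gamma(k)/(p\gamma)^2$ and
$\Theta(k)\le\Gamma(k)/\gamma^2$.
\item[(ii)] If $\Delta$ or $\Theta$ tends to zero along a sequence of weights,
then so does $\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Scale a given market so that $R^*=1$. We raise its revenues until all
levels are equally good. Put
\[
h(r):=\sup_{s\ge r}A(s)\phi(s),\qquad
\tilde\phi:=h/A,\qquad \tilde q:=D\tilde\phi,\qquad \tilde v:=1-h .
\]
Clearly $\tilde q\ge q$. For $s\ge r$ we have
$A(s)\phi(s)\le1-v(s)\le1-v(r)$, so $\tilde v\ge v$ and $h\le1$. The stationary
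value of $(\tilde v,\tilde q)$ is identically $1$.

Let $r<r'$ and $s\ge r$. The ratio $A(s)\phi(s)/A(r)$ is at most $h(r')/A(r')$
if $s\ge r'$, and at most $\phi(r')$ if $s<r'$. Hence $\tilde\phi$ is
nondecreasing. Since $h$ is nonincreasing and $A\ge p\gamma$,
\[
0\le\tilde\phi(r')-\tilde\phi(r)
\le h(r)\Bigl[\frac1{A(r')}-\frac1{A(r)}\Bigr]\le\frac{r'-r}{(p\gamma)^2}.
\]
Lemma~\ref{lem:account}, applied to $(\tilde v,\tilde q)$, gives the bound on
$\Delta$. In the markets that define $\Theta$, the slope of $\phi=q/D$ lies
between $0$ and $1/\gamma+(1-\gamma)/\gamma^2=1/\gamma^2$, so the same lemma
bounds $\Theta$.

(ii) Let $\psi$ be nondecreasing and $1$-Lipschitz with $\psi(0)=0$. Set
\[
\phi:=1+b\psi,\qquad q:=D\phi,\qquad v:=1-A\phi .
\]
Then $v(0)=0$, $v'=b(\phi-A\psi')\ge0$ almost everywhere, and
$v(r)+q(r)=1+cr\phi(r)$. This is a market, and $\bar R\equiv1$. For
$\psi(r)=r$ and $y\equiv\frac12$, Lemma~\ref{lem:cyclic} and $D\le1$ give
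\[
\Delta(k)\ge bc\,\|k\|_2^2/4>0 .
\]
For general $\psi$ and $y$, the lemma and \eqref{eq:noise} give
$\Delta(k)\ge bc\,[B_\psi(k,y)-\|k\|_2]$. Therefore
$\Gamma\le\Delta/(bc)+2\sqrt{\Delta/(bc)}$.

For $\Theta$, first take $q(r)=r$ and $y\equiv\frac12$. Then $\phi'\ge1$, and
Lemma~\ref{lem:cyclic} gives $\Theta(k)\ge c\|k\|_2^2/4$. Next fix
$\lambda\in(0,1]$, take $q(r)=\lambda\psi(\min\{r/\lambda,1\})$, and use the
schedule $\lambda y$. On $[0,\lambda]$ we have $|1/D-1|\le\lambda/\gamma$. The
map $r\mapsto(r-x)\phi(r)$ is $(2/\gamma^2)$-Lipschitz. Lemma~\ref{lem:cyclic}
and \eqref{eq:noise} now give
\[
\Theta(k)/c\ge\lambda^2B_\psi(k,y)-\lambda^3/\gamma-\|k\|_2/\gamma^2 .
\]
If $\Theta\to0$, it follows that $\limsup\Gamma\le\lambda/\gamma$ for every
$\lambda$.
\end{proof}

\subsection{A Bound for Lagged Smoothing}

\begin{theorem}[Finite-speed bound]\label{thm:upper}
Every $G\in\mathcal G_\rho$ satisfies $\Gamma(G)\le\rho/2$, and
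\begin{equation}\label{eq:lip}
|\Gamma(k)-\Gamma(k')|\le\|k-k'\|_*\qquad\text{for all }k,k'\in\mathcal P .
\end{equation}
Consequently $\Delta(k)\le\delta(k)/(p\gamma)^2$ and
$\Theta(k)\le\delta(k)/\gamma^2$ for every $k\in\mathcal P$.
\end{theorem}

\begin{proof}
Let $G=G(\rho,\nu)$, $z=G*y$ and $f=z+\rho(y-z)$, so that $z=\nu*f$ as in
\eqref{eq:lagged}. An antiderivative $\Psi$ of $\psi$ is convex and has a
$1$-Lipschitz derivative. By Jensen's inequality and Taylor's formula,
\[
\av{\Psi(z)}\le\av{\Psi(f)}\le\av{\Psi(z)}-\rho B_\psi(G,y)+\rho^2/2 .
\]
This proves the first claim. For the second, Parseval's identity gives
\[
|B_\psi(k,y)-B_\psi(k',y)|
\le2\av{\bigl((k-k')*(y-\tfrac12)\bigr)^2}^{1/2}\le\|k-k'\|_* .
\]
Thus $\Gamma\le\delta$, and Proposition~\ref{prop:reduce}(i) completes the
proof.
\end{proof}

For exponential weights this gives the order in $\rho$ found in
\cite[Corollary~1]{AE}. Here the constant does not depend on the demand curve,
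which may even be discontinuous.

\begin{corollary}[Log-convex weights]\label{cor:logconvex}
If $k\in\mathcal P$ is positive and $k_j^2\le k_{j-1}k_{j+1}$ for $j\ge2$, then
$\Delta(k)\le5k_1/(p\gamma)^2$.
\end{corollary}

\begin{proof}
Kaluza's theorem \cite{Kaluza} states that if $(a_n)_{n\ge0}$ is positive and
log-convex with $a_0=1$, then $1-1/\sum_na_n\zeta^n$ has nonnegative
coefficients. For $a_n=k_{n+1}/k_1$ these coefficients sum to $1-k_1$, so they
equal $(1-k_1)\nu$ for some $\nu\in\mathcal P$. With $G=G(k_1,\nu)$,
\[
e^{i\omega}\hat k=\frac{k_1}{1-(1-k_1)\hat\nu}=k_1+(1-k_1)\hat G ,
\]
and so $|e^{i\omega}\hat k-\hat G|\le2k_1$. A summable log-convex sequence is
nonincreasing, so
$|e^{i\omega}\hat k-\hat k|\le k_1+\sum_j|k_{j+1}-k_j|=2k_1$. Hence
$\delta(k)\le5k_1$.
\end{proof}

The corollary covers averages of exponential scores with different speeds, and
power laws $k_j\propto(j+j_0)^{-s}$ with $s>1$ and $j_0\ge0$. For these rules
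the score is in general not a Markov state. A one-dimensional stock of
credibility is thus not needed to exclude cycles.

\subsection{Characterization of Cycle-Proof Scores}\label{sec:converse}

Every rule is a lagged smoothing rule of speed $1$. We show that if its gain is
small, it can be rewritten with little error at two thirds of its speed, and we
then repeat the step. The rewriting produces a lag vector that may have
negative entries. The next lemma replaces it by a probability vector. We write
$t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$.

\begin{lemma}[Nearly positive filters]\label{lem:positive}
Let $(a_j)_{j\ge1}$ be real with $\sum_ja_j=1$ and $\sum_j|a_j|\le3$, and let
$\eta\ge0$. Suppose that $\av{(a*f)_-^2}\le\eta^2$ for every schedule $f$. Then
\[
\dist(a,\mathcal P)\le\Omega(\eta):=
\inf_{d=1,2,\dots}\Bigl[\frac6{\sqrt d}+2\eta\,(\pi^2d)^{d/4}\Bigr],
\]
and $\Omega(\eta)\to0$ as $\eta\to0$.
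\end{lemma}

\begin{proof}
The last claim is immediate. Assume that the distance is positive, and let
$\mathbb T=\mathbb R/2\pi\mathbb Z$. The set $\{\hat\nu:\nu\in\mathcal P\}$ is
convex in $C(\mathbb T;\mathbb C)$. By the Hahn--Banach theorem, some
real-linear functional $\Lambda$ of norm one satisfies
$\Lambda(\hat a)-\Lambda(\hat\nu)\ge\dist(a,\mathcal P)$ for all
$\nu\in\mathcal P$. By the Riesz theorem and polar decomposition,
$\Lambda(\chi)=\E\re\bigl(e^{i\alpha}\chi(\omega)\bigr)$ for some random pair
$(\alpha,\omega)\in\mathbb T^2$. Put $g_j:=\E\cos(\alpha-j\omega)$ and
$s:=\sup_{j\ge1}g_j$. Taking $\nu=e_j$ and using $\sum_ja_j=1$, we obtain
\begin{equation}\label{eq:sep}
\sum_{j\ge1}a_j(s-g_j)\le-\dist(a,\mathcal P).
\end{equation}

The sequence $s-g_j$ is nonnegative, so \eqref{eq:sep} is a failure of
positivity at a single time. Our hypothesis only controls time averages. To
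connect the two, fix $d$ and define, for $\xi,\theta\in\mathbb T^d$,
\[
F(\xi):=\Bigl(s-\frac1d\sum_{l=1}^d\cos\xi_l\Bigr)_+,\qquad
K_\theta(\xi):=\sum_{j\ge1}a_jF(\xi-j\theta).
\]
Then $0\le F\le2$. In the maximum metric, $F$ is $1$-Lipschitz and $K_\theta$
is $3$-Lipschitz.

If the coordinates of $\theta$ are rational multiples of $2\pi$, then
$f_n=F(\xi+n\theta)/2$ is a schedule and $(a*f)_n=K_\theta(\xi+n\theta)/2$.
Apply the hypothesis and integrate over $\xi$ with respect to the uniform
probability measure. This gives $\int(K_\theta)_-^2\le4\eta^2$, and by
continuity the bound holds for every $\theta$. The cube of half-side $d^{-1/2}$
around any point has measure $(\pi^2d)^{-d/2}$. It therefore contains a point
at which $(K_\theta)_-\le2\eta(\pi^2d)^{d/4}$. By the Lipschitz property,
\begin{equation}\label{eq:pointwise}
K_\theta(\xi)\ge-\frac3{\sqrt d}-2\eta(\pi^2d)^{d/4}
\qquad\text{for all }\xi,\theta\in\mathbb T^d .
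\end{equation}

Now let $(\xi_l,\theta_l)$, $l=1,\dots,d$, be independent copies of
$(\alpha,\omega)$. For $j\ge1$ we have $s-g_j=(s-g_j)_+$, and therefore
\[
\E\bigl|F(\xi-j\theta)-(s-g_j)\bigr|
\le\E\Bigl|\frac1d\sum_{l=1}^d\cos(\xi_l-j\theta_l)-g_j\Bigr|
\le\frac1{\sqrt d}.
\]
With \eqref{eq:sep}, this yields
$\E K_\theta(\xi)\le-\dist(a,\mathcal P)+3/\sqrt d$. Comparing with
\eqref{eq:pointwise} proves the lemma.
\end{proof}

The bound does not depend on how far back the entries of $a$ reach. This is
what allows us to treat weights that have no common time scale.

\begin{lemma}[Lowering the speed]\label{lem:step}
Let $G\in\mathcal G_\rho$ and $\rho':=2\rho/3$. Then
\[
\dist(G,\mathcal G_{\rho'})\le
\frac1{\rho'}\,\Omega\Bigl(8\sqrt{\Gamma(G)/\rho'}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $G=G(\rho,\nu)$ and define
\[
a:=3\sum_{l\ge1}(-1)^{l-1}2^{-l}\nu^{*l},\qquad\text{so that}\qquad
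\hat a=\frac{3\hat\nu}{2+\hat\nu}.
\]
This vector is supported on $j\ge1$, sums to $1$, and has $\sum_j|a_j|\le3$. By
\eqref{eq:G},
\begin{equation}\label{eq:resolvent}
\rho'+(1-\rho')\hat G=\frac{\rho\,(2+\hat\nu)/3}{1-(1-\rho)\hat\nu},
\qquad\text{and hence}\qquad
\hat G=\hat a\,\bigl(\rho'+(1-\rho')\hat G\bigr).
\end{equation}

Let $f$ be a schedule. Put $z:=a*f$ and $y:=\bigl(f-(1-\rho')z\bigr)/\rho'$.
Then $G*y=z$ by \eqref{eq:resolvent}, and $z-y=(z-f)/\rho'$. The periodic
sequence $y$ satisfies $|y|\le4/\rho'$. Mapping this range affinely onto
$[0,1]$ shows that
\[
\av{(z-y)\psi(z)}\le(8/\rho')^2\,\Gamma(G)
\]
for every nondecreasing $1$-Lipschitz $\psi$ on $\mathbb R$. Choose
$\psi(t)=-t_-$. Since $f\ge0$, we have $(z-f)\psi(z)=z_-^2+fz_-\ge z_-^2$.
Therefore $\av{(a*f)_-^2}\le64\,\Gamma(G)/\rho'$, and
Lemma~\ref{lem:positive} applies with $\eta=8\sqrt{\Gamma(G)/\rho'}$.

Finally, let $\nu'\in\mathcal P$ and $G':=G(\rho',\nu')$. Subtracting
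$\hat G'=\hat\nu'\bigl(\rho'+(1-\rho')\hat G'\bigr)$ from
\eqref{eq:resolvent} gives
\[
\hat G-\hat G'=(\hat a-\hat\nu')\bigl(\rho'+(1-\rho')\hat G\bigr)
+(1-\rho')\hat\nu'(\hat G-\hat G').
\]
Hence $\rho'\|G-G'\|_*\le\|a-\nu'\|_*$. Take the infimum over $\nu'$.
\end{proof}

\begin{theorem}[Cycle-proof scores]\label{thm:main}
Fix $p\in(0,1)$ and $\gamma\in(0,1]$. For any sequence $k^{(m)}\in\mathcal P$,
the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta(k^{(m)})\to0$;
\item[(ii)] $\Theta(k^{(m)})\to0$;
\item[(iii)] there are speeds $\rho_m\to0$ and lag distributions
$\nu^{(m)}\in\mathcal P$ such that
$\|k^{(m)}-G(\rho_m,\nu^{(m)})\|_*\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (iii) says that $\delta(k^{(m)})\to0$, so it implies (i) and (ii) by
Theorem~\ref{thm:upper}. Conversely, either (i) or (ii) gives
$\Gamma(k^{(m)})\to0$ by Proposition~\ref{prop:reduce}(ii). We claim that
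$\dist(k^{(m)},\mathcal G_\rho)\to0$ for each $\rho=(2/3)^l$, $l\ge0$.

For $l=0$ this holds because $\mathcal G_1=\mathcal P$. Suppose it holds for
$\rho$, and choose $G^{(m)}\in\mathcal G_\rho$ with
$\|k^{(m)}-G^{(m)}\|_*\to0$. By \eqref{eq:lip}, $\Gamma(G^{(m)})\to0$.
Lemma~\ref{lem:step} then gives $\dist(G^{(m)},\mathcal G_{2\rho/3})\to0$,
which proves the claim for $2\rho/3$. Thus
$\limsup_m\delta(k^{(m)})\le(2/3)^l$ for every $l$.
\end{proof}

Condition (iii) involves neither $p$ nor $\gamma$, so a platform can choose a
cycle-proof score without knowing how often lies are caught. The theorem is
also uniform: for each $\varepsilon>0$ there is a threshold, depending only on
$\varepsilon$, $p$ and $\gamma$, such that every rule with a smaller gain has
$\delta(k)<\varepsilon$.

The fluid limit of \cite{AE} runs one fixed profile ever more slowly. For a
probability law $\mu$ on $[0,\infty)$, define the weights
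$\mu^\varepsilon_j:=\mu\bigl([(j-1)\varepsilon,j\varepsilon)\bigr)$ and let
$\hat\mu(\omega):=\int e^{-i\omega t}\mu(dt)$. Following \cite{KMM}, call $\mu$
\emph{geometrically infinitely divisible} if for every $\rho\in(0,1)$ there is
a law $\nu$ on $[0,\infty)$ with
$\mu=\sum_{l\ge1}\rho(1-\rho)^{l-1}\nu^{*l}$.

\begin{corollary}[Fluid limit]\label{cor:fluid}
Let $\mu$ have a density. Then $\Delta(\mu^\varepsilon)\to0$ as
$\varepsilon\to0$ if and only if $\mu$ is geometrically infinitely divisible.
\end{corollary}

The proof is in Appendix~\ref{app:fluid}.

\section{Choice of Weights in the Original Markets}\label{sec:original}

We now use only the demand curves of \cite{AE}, and test the weights with small
oscillations. Take a market in which $v$ and $q$ are smooth, and a level
$r\in(0,1)$ with $\bar R'(r)=0$. Let $y_n=r+\lambda\cos\omega n$, where
$\omega\in(0,\pi)$ is a rational multiple of $\pi$ and $\lambda>0$ is small.
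For $z=k*y$ and $\hat k=\hat k(\omega)$,
\[
\av{(z-r)^2}=\tfrac12\lambda^2|\hat k|^2,\qquad
\av{(y-r)(z-r)}=\tfrac12\lambda^2\re\hat k,\qquad \av{D(y)}=D(r).
\]
Lemma~\ref{lem:cyclic}, the bound \eqref{eq:noise} and Taylor's formula give
\begin{equation}\label{eq:test}
D(r)\bigl[\mathcal J(k)-\bar R(r)\bigr]\ge
\frac{\lambda^2}2\Bigl[c\phi'(r)\bigl(|\hat k|^2-\re\hat k\bigr)
+\tfrac12D(r)\bar R''(r)|\hat k|^2\Bigr]-C\bigl(\lambda^3+\|k\|_2\bigr),
\end{equation}
where $C$ does not depend on $k$, $\omega$ or $\lambda$.

\subsection{Where Cycles Pay}\label{sec:pay}

The \emph{face-value market} of \cite{AE} with tolerance $M>0$ has $v=0$ and
$q=pM/w$, where $w(r):=pM+(1-p)(1-r)$. Let $\gamma<1$. By \cite[Lemma~2]{AE}
and its proof,
\begin{equation}\label{eq:AE}
\bar R'=\frac{(1-p)\,q}{wD^2}\,(AD-\gamma w),
\end{equation}
and $\bar R$ has a unique maximizer $r^*$, which is interior exactly when
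$\gamma<M<(1-c)/(p\gamma)$.

\begin{proposition}[Profitable cycles]\label{prop:pay}
Consider a face-value market with $\gamma<1$ and interior $r^*$, and let
$\beta:=c/\bigl(bD(r^*)\bigr)>0$. Suppose that $\mu$ has a density and that
\begin{equation}\label{eq:freq}
\re\hat\mu(\omega)<\beta\,|\hat\mu(\omega)|^2\qquad\text{for some }\omega>0 .
\end{equation}
Then $\liminf_{\varepsilon\to0}\mathcal J(\mu^\varepsilon)>R^*$.
\end{proposition}

\begin{proof}
We have $(AD-\gamma w)'=-2(1-\gamma)A$, and $AD=\gamma w$ at $r^*$. So
\eqref{eq:AE} gives $\bar R''=-2c(1-\gamma)\phi/D^2$ there. Since
$\bar R=A\phi$, the condition $\bar R'=0$ gives $\phi'=b\phi/A>0$. Using
$bD-(1-\gamma)A=c$, the square bracket on the right of \eqref{eq:test} becomes
\[
c\phi'(r^*)\bigl(\beta|\hat k|^2-\re\hat k\bigr).
\]
Choose rational multiples $\omega_\varepsilon$ of $\pi$ with
$\omega_\varepsilon/\varepsilon\to\omega$. Then
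$\widehat{\mu^\varepsilon}(\omega_\varepsilon)\to\hat\mu(\omega)$ and
$\|\mu^\varepsilon\|_2^2\le\max_j\mu^\varepsilon_j\to0$. For a small fixed
$\lambda$, the right side of \eqref{eq:test} has a positive limit.
\end{proof}

Condition \eqref{eq:freq} holds in all these markets as soon as $\hat\mu$ takes
a nonzero value with nonpositive real part. This happens for each of the
following profiles:
\begin{itemize}
\item linear decay, with density $2(1-t)$ on $[0,1]$, where
$\hat\mu(2\pi)=1/(i\pi)$;
\item a uniform window on $[0,1]$, where $\hat\mu(\pi)=2/(i\pi)$;
\item exponential smoothing applied twice, where $\hat\mu(1)=(1+i)^{-2}$;
\item an exponential score published with any delay $\tau>0$, where
$\hat\mu(\omega)=e^{-i\tau\omega}/(1+i\omega)$.
\end{itemize}
The last case shows that the position of a lag matters. Inside the recursion
\eqref{eq:lagged}, a lag of any length is harmless. Placed after the recursion,
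a lag equal to any fixed fraction of the memory makes cycles pay.

\subsection{Noise, Lag, and Exponential Weights}

Theorem~\ref{thm:main} leaves the platform many rules to choose from. On an
i.i.d.\ record, the variance of the score is $\|k\|_2^2$ times that of one
entry, and we call $\|k\|_2^2$ the \emph{noise}. The \emph{mean lag} is
$\ell(k):=\sum_jjk_j$. Slowing a profile lowers the first and raises the
second, so their product compares shapes. For exponential weights it equals
$1/(2-\rho)$, which tends to $1/2$. For linear decay it tends to
$\frac43\cdot\frac13=\frac49$.

The \emph{de-biasing market} has $v=0$ and $q=pD/A$. It describes the buyers in
\cite{AE} who correct for censoring and have tolerance $M=1$. Its stationary
value is $\bar R\equiv p$. It is also the worst basic market, because every
basic market satisfies $q\le R^*D/A$ and revenue increases with $q$.

\begin{theorem}[Optimality of exponential weights]\label{thm:design}
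Let $k^{(m)}\in\mathcal P$ have finite mean lags $\ell_m$, and suppose that
$\mathcal J(k^{(m)})\to p$ in the de-biasing market. Define the rescaled
profile $\kappa_m(t):=\ell_m\,k^{(m)}_{\lceil\ell_mt\rceil}$ for $t>0$. Then
\[
\ell_m\|k^{(m)}\|_2^2\ \ge\ \frac12
+\int_0^\infty\bigl(\kappa_m(t)-e^{-t}\bigr)^2dt-o(1).
\]
In particular, the product can tend to $1/2$ only if $\kappa_m\to e^{-t}$ in
$L^2$.
\end{theorem}

\begin{proof}
Here $\phi=p/A$ and $\phi'\ge pb$. Lemma~\ref{lem:cyclic} with
$y\equiv\frac12$ gives $\mathcal J(k)-p\ge pbc\|k\|_2^2/4$. Hence
$\|k^{(m)}\|_2\to0$, which forces $\ell_m\to\infty$. Apply \eqref{eq:test} at
$r=\frac12$, and let first $m\to\infty$ and then $\lambda\to0$. By continuity
and symmetry in $\omega$,
\begin{equation}\label{eq:disc}
\limsup_{m\to\infty}\ \sup_\omega
\Bigl(|\hat k^{(m)}(\omega)|^2-\re\hat k^{(m)}(\omega)\Bigr)\le0 .
\end{equation}

Since $\int\kappa_m^2=\ell_m\|k^{(m)}\|_2^2$, expanding the square shows that
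the theorem is equivalent to
$\liminf_m\int\kappa_m(t)e^{-t}dt\ge\frac12$. Each $\kappa_m$ is a probability
density with mean at most $1$, so the sequence is tight. Let $\mu$ be any weak
limit point and let $L(s):=\int e^{-st}\mu(dt)$. The mean of $\mu$ is at most
$1$. It suffices to show that $L(1)\ge\frac12$, and we may assume that $L$ is
not constant.

The Fourier transform of $\kappa_m$ at $\omega$ differs from
$\hat k^{(m)}(\omega/\ell_m)$ by at most $|\omega|/\ell_m$. So \eqref{eq:disc}
gives $|2L-1|\le1$ on the imaginary axis. The function $L$ is bounded and
analytic in the right half-plane and continuous up to the axis. By the
Phragm\'en--Lindel\"of and maximum principles, $|2L-1|<1$ in the open
half-plane. Equivalently, $H:=1/L-1$ maps that half-plane into itself.

The function $H$ is positive on the positive real axis, where the hyperbolic
distance between $s$ and $s'$ is $|\log(s/s')|$. The Schwarz--Pick lemma
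therefore gives $H(1)\le H(s)/s$ for $0<s<1$. As $s\to0$, the right side tends
to the mean of $\mu$. Hence $H(1)\le1$, that is, $L(1)\ge\frac12$.
\end{proof}

Every cycle-proof sequence with finite mean lags satisfies the hypothesis. At a
given long mean lag, the score of \cite{AE} has about $9/8$ of the variance of
a linearly decaying score. Theorem~\ref{thm:design} shows that a platform
cannot recover any fixed part of this difference without making cycles
profitable.

\subsection{Limits of the Characterization}

\begin{remark}[Basic markets]\label{rem:basic}
Condition (ii) of Theorem~\ref{thm:main} uses basic markets only, but
condition (i) cannot be restricted to them. To see this, let
$k:=\frac12\bigl[G(\rho,e_2)+G(\rho,e_3)\bigr]$ with $\rho\to0$.

In the de-biasing market, $(r-x)\phi(r)=(p/b)\bigl(A(x)/A(r)-1\bigr)$ is convex
in $r$. So $B_\phi(k,y)$ is convex in $k$. Lemma~\ref{lem:account} and
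Theorem~\ref{thm:upper} give $\mathcal J(k)\le p+O(\rho)$, and the gain is
$O(\rho)$ in every basic market.

However, $\hat k$ tends to $\frac12$ at $\pi$ and at $2\pi/3$, and to $0$ at
their difference $\pi/3$. Suppose that $G=G(\rho',\nu)$ has
$|\hat G|\ge\frac13$ at the first two frequencies. Then
$|1-\hat\nu|\le4\rho'$ at both, by \eqref{eq:G}. The function
$|1-\hat\nu|^{1/2}$ is even and subadditive for any probability law, so
$|1-\hat\nu(\pi/3)|\le16\rho'$. It follows that
$|\hat G(\pi/3)|\ge(1-16\rho')/17$. Thus (iii) fails, and an average of two
cycle-proof scores need not be cycle-proof.
\end{remark}

\begin{remark}[Monotonicity of the shadow price]
For $\gamma<1$, Assumption~\ref{as:market} allows the premium $q$ to fall
slowly with the score, and the proof of Proposition~\ref{prop:reduce}(ii) uses
such markets to bound $\Delta$. At $\gamma=1$ the assumption says that $v$ and
$q$ are nondecreasing. If only such pairs are admitted, condition (iii) is
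therefore still necessary and sufficient for the gain to vanish at every
$\gamma\in(0,1]$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The absence of build-and-exploit cycles in \cite{AE} is a property of the
averaging formula. Over monotone markets, it holds exactly for weights that
approach slow exponential smoothing with lags inside the recursion
(Theorem~\ref{thm:main}). Among those with finite mean lag, plain exponential
weights give asymptotically the best trade-off between noise and lag
(Theorem~\ref{thm:design}).

The analysis assumes an undiscounted seller, buyers whose response to the score
is given, and weights indexed by entries of the record. Two questions remain
open within this setting. Our converse applies Lemma~\ref{lem:step} repeatedly
and gives no useful rate, and we do not know whether $\delta$ is bounded by a
power of $\Delta$. We also do not have an explicit description of the larger
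class, exhibited in Remark~\ref{rem:basic}, whose gain vanishes over basic
markets alone.

\appendix
\section{Proof of Corollary~\ref{cor:fluid}}\label{app:fluid}

\begin{proof}
Suppose that $\Delta(\mu^\varepsilon)\to0$, and fix $\rho\in(0,1)$. By
\eqref{eq:G}, $G(\rho',\nu)=G\bigl(\rho,G(\rho'/\rho,\nu)\bigr)$ for
$\rho'\le\rho$, so $\mathcal G_{\rho'}\subset\mathcal G_\rho$.
Theorem~\ref{thm:main} thus provides $\nu^{(\varepsilon)}\in\mathcal P$ with
$\|\mu^\varepsilon-G(\rho,\nu^{(\varepsilon)})\|_*\to0$. By the maximum
principle, this norm bounds the difference of the generating functions on the
unit disc. Let $L$ be the Laplace transform of $\mu$. Evaluating at
$e^{-s\varepsilon}$ and inverting \eqref{eq:G} gives
\[
\sum_j\nu^{(\varepsilon)}_je^{-s\varepsilon j}\longrightarrow
\frac{L(s)}{\rho+(1-\rho)L(s)}\qquad\text{for }s>0 .
\]
The limit tends to $1$ as $s\to0$. By the continuity theorem it is the Laplace
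transform of a law $\nu$ on $[0,\infty)$. Solving for $L$ shows that
$\mu=\sum_{l\ge1}\rho(1-\rho)^{l-1}\nu^{*l}$.

For the converse, we first show that every measure $g$ with an integrable
density on $[0,\infty)$ satisfies
\begin{equation}\label{eq:discretize}
\sup_{|\omega|\le\pi}
\bigl|\widehat{g^\varepsilon}(\omega)-\hat g(\omega/\varepsilon)\bigr|
\longrightarrow0 .
\end{equation}
Both terms are linear in the density and bounded by its $L^1$ norm. It is
therefore enough to treat the indicator of a bounded interval. In that case the
difference is $O(|\omega|)$, because discretization moves each point by at most
$\varepsilon$. Each term is also $O(\varepsilon/|\omega|)$, by summation or
integration by parts. The supremum is thus $O(\sqrt\varepsilon)$.

Now fix $\rho\in(0,1)$ and write
$\mu=\sum_{l\ge1}\rho(1-\rho)^{l-1}\nu^{*l}$. Since $\nu\le\mu/\rho$, the law
$\nu$ has a density. Apply \eqref{eq:discretize} to $\mu$ and to $\nu$. The map
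$\zeta\mapsto\rho\zeta/(1-(1-\rho)\zeta)$ is Lipschitz on the closed unit disc,
so $\|\mu^\varepsilon-G(\rho,\nu^\varepsilon)\|_*\to0$. Hence
$\limsup_{\varepsilon\to0}\delta(\mu^\varepsilon)\le\rho$. As $\rho$ is
arbitrary, Theorem~\ref{thm:upper} gives $\Delta(\mu^\varepsilon)\to0$.
\end{proof}

\end{document}
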